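# Interactive Hybrid Coding for Two-Way Source-Channel Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a joint source-channel coding (JSCC) theorem for the lossy exchange of correlated finite-alphabet sources over a discrete memoryless two-way channel (DM-TWC) with positive capacity in both directions. An auxiliary codeword may depend on everything its sender knows and may be decoded at any later time. Only one entropy balance per direction is imposed. The theorem contains both the adaptive scheme of Weng, Alajaji and Linder and interactive separate coding, which answers a question of those authors. It is tight when the auxiliary alphabets are unrestricted. On a family of examples it gives zero distortion, while both earlier schemes asymptotically do no better than guessing.

Combined with secure two-party computation, the theorem gives a single-letter inner bound with dependent channel inputs. This bound applies to sufficiently accurate descriptions of sources that are not independent given their common part. For almost lossless transmission, we deduce that separation is optimal exactly when the sources are independent given their common part or separation already meets Shannon's outer bound. We also obtain a complete JSCC theorem, at sufficiently high rates, for a class of systems on which separation can fail.

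## I. Introduction

In Shannon's two-way channel [1], each of two terminals transmits while it listens. When the terminals hold correlated sources, what they hear can serve two purposes. It can improve the next source description, and it can coordinate the next channel inputs. This paper develops a scheme that does both.

### A. Literature Review

Shannon's inner bound on the capacity region uses independent inputs, and his outer bound allows arbitrary joint input laws. Schalkwijk [4] and Han [3] improved the inner bound by adaptive coding. The outer bound is not tight in general. For the binary multiplying channel (BMC) its equal-rate point is $0.6942$, whereas the equal-rate capacity is at most $0.6463$ [5]. A recent computer-assisted evaluation lowers the latter figure to $0.6391$ [6].

Kaspi [7] solved two-way source coding over noiseless links, and Ma and Ishwar [8] showed that interaction can strictly lower the rates. Separate source-channel coding (SSCC) is optimal over two independent one-way channels [9] and for independent sources [10]. For correlated sources and a general DM-TWC, Gündüz et al. [11] applied the correlation-preserving codes of [12] to lossless transmission.

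### B. Notation and Problem Setup

All alphabets are finite and logarithms have base two. The terminals are indexed by $j\in\{1,2\}$, and $j'=3-j$. Two laws are *$\epsilon$-close* if their total variation distance is at most $\epsilon$. Inequalities between pairs are componentwise.

The source pairs are i.i.d. with law $P_{S_1,S_2}$, and the channel has transition law $P_{Y_1,Y_2|X_1,X_2}$. Terminal $j$ observes $S_j^K$. After $N$ channel uses, terminal $j'$ reconstructs this sequence. The reconstruction is judged by the average of a distortion measure $d_j:\mathcal S_j\times\hat{\mathcal S}_j\to[0,\infty)$. We write $h_j=H(S_j|S_{j'})$.

### C. Related Work and Our Approach

The most general inner bound that we know for this problem is Theorem 1 of Weng, Alajaji and Linder [2]. It joins hybrid coding [13] to Han's scheme through a stationary Markov chain. Each codeword there depends on one source block only, and a decoded codeword is not used for later encoding. The same paper states an interactive SSCC bound and asks for a scheme that contains both [2, Sec. VI-C]. Ahmadipour and Wigger [14] give a related hybrid scheme for two-way sensing. Lee and Chung [15] give a general random-coding theorem for networks, with constraints at every encoding and decoding stage.

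We first pretend that noiseless links are available, and convey each codeword by a Slepian–Wolf message. The randomness used to select a codeword can itself carry data, as in bits-back coding [16] and in the method of [17]. The Slepian–Wolf messages are then carried as such data by other copies of the scheme. This last step extends Schalkwijk's bootstrapping for the BMC [4]; see [6, Prop. 1] for a general version for that channel with independent messages. It is also a catalytic argument in the sense of [18].

One consequence is that the terminals can discuss their source descriptions at no net cost. They can therefore run a secure computation that samples dependent channel inputs. Security is useful although there is no adversary, because whatever a terminal learns in advance about the other input reduces the information that the channel delivers.

### D. Summary of Contributions

The results below assume positive capacity in both directions.

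- **Inner bounds and examples.** Theorem 1 is the general forward theorem. It contains [2, Thm. 1] and [2, Prop. 2], and Example 1 shows that it can exceed the rates of both by an unbounded factor. Theorem 2 is a single-letter bound with dependent inputs, for sufficiently accurate descriptions of sources that are not independent given their common part.
- **Complete JSCC theorems.** Theorem 3 shows that Theorem 1 is tight, without a bound on the auxiliary alphabets. Theorem 4 shows, for the sources of Theorem 2, that the outer bound of [2, Lemma 2] is tight at sufficiently high rates for any DM-TWC placed in parallel with one whose Shannon bounds agree. It covers almost lossless transmission and, at small Hamming distortions, binary sources with Z-channel correlation. Theorem 5 identifies the source-channel pairs for which SSCC is optimal for almost lossless transmission.

Section II collects definitions and tools. Section III states the forward theorem, and Section IV specializes it. Section V contains the complete theorems, and Section VI the examples. The longer proofs are in the appendices.

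## II. Preliminaries

### A. Definitions

**Definition 1.** An $(N,K)$ code consists of encoders $X_{j,i}=f_{j,i}(S_j^K,Y_j^{i-1})$, $1\le i\le N$, and decoders $\hat S_{j'}^K=g_j(S_j^K,Y_j^N)$. A pair $(D_1,D_2)$ is *achievable at rate* $R>0$ if there are codes with $K\to\infty$ and $K/N\to R$ whose expected distortions have limit superior at most $(D_1,D_2)$.

Codes can be concatenated and padded with idle channel uses. It therefore suffices to find, for each $\delta>0$, one code with $K/N\ge R-\delta$ and distortions at most $D_j+\delta$. In particular, achievability is preserved under limits of $(R,D_1,D_2)$. We may also use shared and private randomness, since a randomized code is a mixture of finitely many deterministic codes, which can be time-shared.

**Definition 2.** The channel is *non-degenerate* if $P_{Y_{j'}|X_1,X_2}$ depends on $X_j$ for $j=1,2$. The source is *decomposable* if $S_1$ and $S_2$ are independent given their Gács–Körner common part $S_0$.

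*Almost lossless* transmission means achieving $(0,0)$ under Hamming distortion. On a non-degenerate channel, the block error probability can then be made to vanish as well. Indeed, with high probability the source lies in a Hamming ball of size $2^{o(K)}$ around its reconstruction. A random hash of $o(K)$ bits identifies it and needs $o(K)$ channel uses.

### B. Capacity Bounds and Coding Tools

Let $\mathcal C$ be the capacity region, which is closed and convex. Shannon's outer bound $\mathcal C_{\rm out}$ consists of the pairs with $0\le\rho_j\le I(X_j;Y_{j'}|X_{j'})$ for some $P_{X_1,X_2}$. His inner bound $\mathcal C_{\rm in}$ uses $I(X_j;Y_{j'}|X_{j'},Q)$ under laws $P_QP_{X_1|Q}P_{X_2|Q}$. By [2, Lemma 2], achievability at rate $R$ requires
$$R\,\big(R_{S_1|S_2}(D_1),\,R_{S_2|S_1}(D_2)\big)\in\mathcal C_{\rm out},\tag{1}$$
where $R_{S_j|S_{j'}}$ is the conditional rate-distortion function.

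For a non-degenerate channel, fix $\nu_0$ with $(1/\nu_0,1/\nu_0)\in\mathcal C$. By convexity,
$$\theta\rho+(e,e)\in(\theta+e\nu_0)\,\mathcal C\qquad\text{for }\rho\in\mathcal C,\ \theta,e\ge0.\tag{2}$$

We use four standard tools. The first three concern $m\to\infty$ i.i.d. copies of the variables named.

- **(T1) Slepian–Wolf coding.** If $r>H(U|A)$, then $U^m$ can be recovered with vanishing error from $A^m$ and a function of $U^m$ with $\lceil mr\rceil$ bits.
- **(T2) Hashing** [17]. If $0\le r<H(U|A)$, or $r=0$, there is a map $\varphi$ into $\lfloor mr\rfloor$ bits such that $(A^m,\varphi(U^m))$ is $o(1)$-close to $A^m$ paired with an independent uniform string.
- **(T3) Channel simulation** ([19], applied for each value of $A$). Let $r>I(A';V|A)$. There are a variable $\Omega$ independent of $(A^m,A'^m)$, a function $L$ of $(A^m,A'^m,\Omega)$ with at most $mr$ bits, and a function $\hat V$ of $(A^m,L,\Omega)$ such that $(A^m,A'^m,\hat V)$ is $o(1)$-close to $(A^m,A'^m,V^m)$.
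- **(T4) Continuity** [20]. Under two $\epsilon$-close laws, the values of $H(U|A)$ differ by at most $2\epsilon\log|\mathcal U|+(1+\epsilon)H_{\rm b}(\epsilon/(1+\epsilon))$, where $H_{\rm b}$ is the binary entropy function.

### C. Secure Sampling

In a *discussion*, terminal $j$ holds an input and an independent finite random variable $\Omega_j$. The terminals exchange finitely many noiseless messages in a fixed order. Each message is a function of the sender's input, its randomness and the earlier messages. The *view* $V_j$ consists of the input, $\Omega_j$ and the transcript $M$. Terminal $j$ outputs a function $Z_j$ of $V_j$.

The discussion *samples $P$ $\epsilon$-securely* if, for each $j$, the law of $(Z_1,Z_2,V_j)$ is $\epsilon$-close to a law of the form $P(z_1,z_2)P_j(v_j|z_j)$. When one discussion is run on the outputs of another, the errors add, by the triangle inequality.

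Let ${\rm DSBS}(p)$ be the law of two fair bits that differ with probability $p$. In a *random oblivious transfer* (OT), terminal 1 holds $(b_0,b_1)$ and terminal 2 holds $(e,b_e)$, where $b_0,b_1,e$ are independent fair bits. We use three published results.

- **(F1)** [21]. Suppose a Boolean circuit with $g$ two-input gates maps fair bits to $(Z_1,Z_2)$. Then the law of $(Z_1,Z_2)$ can be sampled $0$-securely from $2g$ independent random OTs.
- **(F2)** [22], [23]. From $O(m)$ samples of ${\rm DSBS}(1/4)$, one can sample $m$ independent random OTs $o(1)$-securely. These papers use a binary symmetric channel. One DSBS sample emulates one use of it: the sender announces the sum of its input and its bit.
- **(F3)** [24]. There are $\beta>0$, $\epsilon_m\to0$ and discussions on $m$ samples of ${\rm DSBS}(1/4)$ that sample $\lfloor\beta m\rfloor$ independent copies of ${\rm DSBS}(1/4)$ $\epsilon_m$-securely. This remains true when any function of both inputs, of length at most $\beta m$ bits, is appended to a view.

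## III. Forward JSCC Theorem Based on Interactive Hybrid Coding

### A. Configurations

A *$(k,n)$-configuration* describes one period, which has $k\ge1$ new source pairs and $n\ge0$ channel uses. The single-letter rate-one case is $k=n=1$.

Terminal $j$ begins with the view $(S_j^k,\tilde W_j,\tilde U_j)$. Here $\tilde W_j$ is a register, and $\tilde U_j$ is an auxiliary variable left over from the previous period. The tuple $(\tilde W_1,\tilde U_1,\tilde W_2,\tilde U_2)$ is independent of the new sources. A fixed finite list of steps follows, each of one of three kinds.

1. **Draw.** One terminal generates a variable $U$ from a conditional law given its current view $A_U$, and appends $U$ to that view. The draw may be deterministic.
2. **Transmit.** Each terminal chooses $X_j$ as a function of its view and appends $Y_j$ to that view. There are $n$ such steps.
3. **Release.** A variable $U$ drawn earlier by terminal $j$, or the variable $\tilde U_j$, is appended to the view of terminal $j'$. We write $A'_U$ for that view just before the step.

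One designated variable $U_j$ drawn by terminal $j$ is not released. Every other drawn variable, and each $\tilde U_j$, is released exactly once. From its final view, terminal $j$ computes a new register $W_j$ and a reconstruction $\hat S_{j'}^k$.

### B. Stationarity, Distortion and Balance

We require $(W_1,U_1,W_2,U_2)$ to have the same law as $(\tilde W_1,\tilde U_1,\tilde W_2,\tilde U_2)$. Successive periods then form a stationary process. The configuration also specifies a delay $\tau\ge0$. Its distortions compare the reconstructions of period $t$ with the sources of period $t-\tau$, and they do not depend on $t>\tau$. A configuration is *plain* if $\tau=0$ and $W_j,U_j$ are constant.

The *balance* of terminal $j$ is
$$\Delta_j=\sum_{U\text{ released by }j}H(U|A'_U)-\sum_{U\text{ drawn by }j}H(U|A_U).\tag{3}$$

### C. Main Result: JSCC Achievability

**Theorem 1 (Interactive Hybrid Coding).** Consider a non-degenerate DM-TWC and a $(k,n)$-configuration with distortions at most $(D_1,D_2)$. Suppose that $(\Delta_1,\Delta_2)\le\theta\rho$ for some $\rho\in\mathcal C$ and $\theta\ge0$ with $n+\theta>0$. Then $(D_1,D_2)$ is achievable at rate $k/(n+\theta)$.

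In particular, for $n\ge1$, it is achievable at rate $k/n$ if
$$\sum_{U\text{ drawn by }j}I(U;A_U)\le\sum_{U\text{ released by }j}I(U;A'_U),\qquad j=1,2.\tag{4}$$

The proof is in Appendix A. Condition (4) is the case $\theta=0$, because $H(\tilde U_j)=H(U_j)$.

No individual codeword has to satisfy a decoding condition. A variable may even be released before the channel has been used, provided that a later variable makes up the deficit.

## IV. Simplified Configurations and Special Cases

### A. The Earlier Schemes

In [2], $U_j$ is drawn from $S_j$, and $X_j$ is a function of $(S_j,U_j,\tilde S_j,\tilde U_j,\tilde X_j,\tilde Y_j)$. Tildes mark the previous values in a stationary chain. Let $O_j$ be this tuple together with $(X_j,Y_j)$. Terminal $j$ reconstructs $\tilde S_{j'}$ from $(\tilde U_{j'},O_j)$.

**Corollary 1 ([2, Thm. 1]).** The distortions of such a chain are achievable at rate one if
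$$I(\tilde S_j;\tilde U_j)<I(\tilde U_j;O_{j'}),\qquad j=1,2.\tag{5}$$

*Proof.* Take $k=n=\tau=1$ and $W_j=(S_j,X_j,Y_j)$. Draw $U_1$ and $U_2$, transmit, and release $\tilde U_1$ and $\tilde U_2$. Then (5) says that $\Delta_1,\Delta_2<0$. By Claim 3 in Appendix A the channel is non-degenerate, so Theorem 1 applies. ∎

**Corollary 2 (Interactive SSCC).** Let the channel be non-degenerate. Let $\Pi=(\Pi_1,\dots,\Pi_L)$, where each $\Pi_l$ is drawn by one terminal from its source letter and $\Pi^{l-1}$. Suppose that a function of $(S_{j'},\Pi)$ reconstructs $S_j$ within distortion $D_j$, for $j=1,2$. Then $(D_1,D_2)$ is achievable at rate $R$ if
$$R\,\big(I(S_1;\Pi|S_2),\,I(S_2;\Pi|S_1)\big)\in\mathcal C.\tag{6}$$

*Proof.* Take $k=1$, $n=0$ and $\theta=1/R$, and release each $\Pi_l$ at once. If terminal $j$ draws $\Pi_l$, it contributes $I(S_j;\Pi_l|S_{j'},\Pi^{l-1})$ to $\Delta_j$. This quantity is zero if terminal $j'$ draws $\Pi_l$. Hence $\Delta_j=I(S_j;\Pi|S_{j'})$. ∎

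Summing the conditions of [2, Prop. 2] over the rounds gives (6). Condition (6) pairs Kaspi's region with the full capacity region, and it is what we mean by SSCC below.

### B. A Scheme with Free Discussion

A test channel $P_{T_j|S_j}$ *attains* $D_j$ if some function of $(T_j,S_{j'})$ reconstructs $S_j$ within distortion $D_j$. Its Wyner–Ziv rate is $r_j=I(S_j;T_j|S_{j'})$.

**Corollary 3.** Let test channels attain $D_1$ and $D_2$. Take any discussion on the inputs $(T_1^k,T_2^k)$ with outputs $(X_1^n,X_2^n)$, and send these outputs over the channel. Let $V_j$ be the view in the discussion with $S_j^k$ appended. There is a plain $(k,n)$-configuration with distortions at most $(D_1,D_2)$ and
$$\Delta_j=kr_j-I(X_j^n;Y_{j'}^n|V_{j'}).\tag{7}$$

*Proof.* Terminal $j$ draws $\Theta_j=(T_j^k,\Omega_j)$. Each message is drawn deterministically and released at once. The terminals then transmit and release $\Theta_1$ and $\Theta_2$.

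The messages of terminal 1 contribute
$$H(M|S_2^k,\Theta_2)=I(\Theta_1;M|S_2^k,\Theta_2)$$
to $\Delta_1$, since $M$ is a function of $(\Theta_1,\Theta_2)$. Therefore
$$\begin{aligned}\Delta_1&=I(\Theta_1;M|S_2^k,\Theta_2)+H(\Theta_1|V_2,Y_2^n)-H(\Theta_1|S_1^k)\\&=H(\Theta_1|S_2^k,\Theta_2)-H(\Theta_1|S_1^k)-I(\Theta_1;Y_2^n|V_2).\end{aligned}$$
The first difference equals $k[H(T_1|S_2)-H(T_1|S_1)]=kr_1$. The last term equals $I(X_1^n;Y_2^n|V_2)$, because $(\Theta_1,M)$ determines $X_1^n$ and $V_2$ determines $X_2^n$. The case $j=2$ is symmetric. ∎

The length of the discussion does not appear in (7).

### C. A Single-Letter Bound with Dependent Inputs

Call a test channel *$\delta$-accurate* if $\Pr\{\sigma_j(T_j)\ne S_j\}\le\delta$ for some function $\sigma_j$. The next lemma is proved in Appendix B.

**Lemma 1.** For each non-decomposable source there are constants $0<c<\infty$ and $\delta_0>0$ with the following property. Fix $\delta_0$-accurate test channels and any law $P_{Z_1,Z_2}$. For infinitely many $n$, a discussion on $(T_1^k,T_2^k)$ with $k\le c|\mathcal Z_1||\mathcal Z_2|n$ samples $n$ independent copies of $P_{Z_1,Z_2}$ $o(1)$-securely, even when $S_j^k$ is appended to $V_j$.

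From now on, $c$ and $\delta_0$ denote these constants. They depend only on $P_{S_1,S_2}$.

**Theorem 2 (Dependent Inputs).** Let the source be non-decomposable and the channel non-degenerate. Let $\delta_0$-accurate test channels attain $D_1$ and $D_2$. Choose $\rho\in\mathcal C$, $\lambda\in(0,1]$ and a law
$$P_Q\,P_{Z_1,Z_2}\,P_{X_1|Z_1,Q}\,P_{X_2|Z_2,Q}.$$
Then $(D_1,D_2)$ is achievable at rate $R$ if $R\ge\lambda c|\mathcal Z_1||\mathcal Z_2|$ and
$$R\,I(S_j;T_j|S_{j'})\le\lambda\,I(X_j;Y_{j'}|X_{j'},Z_{j'},Q)+(1-\lambda)\rho_j,\qquad j=1,2.\tag{8}$$

*Proof.* Take $n$ from Lemma 1 and put $k=\lceil nR/\lambda\rceil$. The lower bound on $R$ ensures that $k$ source pairs suffice to sample $(Z_1^n,Z_2^n)$. Terminal 1 then announces an i.i.d. sequence $Q^n$. Terminal $j$ generates $X_j^n$ memorylessly from $(Z_j^n,Q^n)$, using fresh randomness. We have
$$I(X_1^n;Y_2^n|V_2)=H(Y_2^n|V_2,Z_2^n,X_2^n)-H(Y_2^n|X_1^n,X_2^n).$$
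Under the ideal law in the definition of secure sampling, the two entropies equal $nH(Y_2|X_2,Z_2,Q)$ and $nH(Y_2|X_1,X_2)$. By (T4), their true values differ from these by $o(n)$. The same holds in the other direction.

Now (7) and (8) give
$$\Delta_j\le n\,\frac{1-\lambda}{\lambda}\,\rho_j+o(n).$$
By (2), Theorem 1 applies with $\theta=n(1-\lambda)/\lambda+o(n)$. The rate $k/(n+\theta)$ tends to $R$. ∎

## V. Converse Results and Complete JSCC Theorems

### A. Tightness of the Forward Theorem

**Theorem 3.** Let the channel be non-degenerate and let $k,n\ge1$. The set of pairs achievable at rate $k/n$ is the closure of the set of pairs $(D_1,D_2)$ for which some $(k,n)$-configuration has distortions at most $(D_1,D_2)$ and satisfies (4).

*Proof.* One inclusion is Theorem 1. For the other, take a long code whose rate is close to $k/n$. Add idle channel uses, and source letters that are reconstructed arbitrarily, until $(K,N)=(pk,pn)$ for an integer $p$. This changes the distortions by an arbitrarily small amount.

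Group the periods into frames of length $p$, using a counter held in both registers. During a frame, each terminal stores its new source letters and runs the code on the letters of the previous frame. It also outputs the reconstructions for the frame before that. Finite registers suffice, and $\tau=2p$.

The register pairs with equal counters form a finite Markov chain, which has a stationary law. Under this law the counter is uniform, so the configuration has the distortions of the code. All auxiliary variables are constant, so (4) holds. ∎

This converse is an elementary emulation argument. It shows that configurations lose nothing, in contrast with the chains of Corollary 1 (see Example 1). It does not bound the registers, so it gives no procedure for computing the region.

### B. Complete JSCC Theorems

Write $\Phi_0\times\Phi_1$ for two DM-TWCs used independently in parallel.

**Theorem 4 (Tightness of the Outer Bound).** Let the source be non-decomposable. Let $\Phi_0$ be any DM-TWC, with input alphabets $\mathcal X_1^0$ and $\mathcal X_2^0$. Let $\Phi_1$ satisfy $\mathcal C_{\rm in}(\Phi_1)=\mathcal C_{\rm out}(\Phi_1)$, and suppose that $\Phi_0\times\Phi_1$ is non-degenerate. Assume Hamming distortion, $R\ge c|\mathcal X_1^0||\mathcal X_2^0|$, and one of the following:

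- (a) $D_1=D_2=0$;
- (b) the sources are binary, exactly three pairs have positive probability, and $D_1,D_2\le\delta_0p_{\min}$, where $p_{\min}$ is the least of these three probabilities.

Then $(D_1,D_2)$ is achievable at rate $R$ over $\Phi_0\times\Phi_1$ if and only if, for some joint input law of that channel,
$$R\cdot R_{S_j|S_{j'}}(D_j)\le I(X_j;Y_{j'}|X_{j'}),\qquad j=1,2.$$

*Proof.* Necessity is (1). For sufficiency, we first find $\delta_0$-accurate test channels that attain $D_j$ with $r_j=R_{S_j|S_{j'}}(D_j)$. In case (a), take $T_j=S_j$.

In case (b), only one value $s^*$ of $S_{j'}$ leaves $S_j$ uncertain. Let $P_{T_j|S_j}$ be the optimal reconstruction channel for the conditional rate-distortion function at $S_{j'}=s^*$. It attains $D_j$ at the required rate. It also satisfies $\Pr\{T_j\ne s|S_j=s\}\le D_j/p_{\min}\le\delta_0$ for both values of $s$.

Subadditivity of entropy gives
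$$\mathcal C_{\rm out}(\Phi_0\times\Phi_1)\subseteq\mathcal C_{\rm out}(\Phi_0)+\mathcal C_{\rm out}(\Phi_1)=\mathcal C_{\rm out}(\Phi_0)+\mathcal C_{\rm in}(\Phi_1).$$
Apply Theorem 2 with $\lambda=1$. Let $(Z_1,Z_2)$ be the inputs of $\Phi_0$, and draw the inputs of $\Phi_1$ independently given $Q$. Every point of the last sum is dominated by the right side of (8) for some such choice. ∎

Next consider almost lossless transmission over a general channel, with $h=(h_1,h_2)\ne(0,0)$. Let $R^*$ be the largest achievable rate, and put
$$R_{\rm sep}=\max\{R:Rh\in\mathcal C\},\qquad R_{\rm out}=\max\{R:Rh\in\mathcal C_{\rm out}\}.$$
The rate $R_{\rm sep}$ is the best allowed by (6), and $R_{\rm sep}\le R^*\le R_{\rm out}$.

**Theorem 5 (When Separation Is Optimal).** Let the channel be non-degenerate and $h\ne(0,0)$. Then $R^*=R_{\rm sep}$ if and only if the source is decomposable or $R_{\rm sep}=R_{\rm out}$. For a non-decomposable source,
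$$R^*\ge R_{\rm sep}+\min\Big\{1,\frac{R_{\rm sep}}{c|\mathcal X_1||\mathcal X_2|}\Big\}\,(R_{\rm out}-R_{\rm sep}).\tag{9}$$

*Proof.* Suppose that the source is non-decomposable. Let $\lambda$ be the minimum in (9), which is positive because $R_{\rm sep}>0$. Apply Theorem 2 with $T_j=S_j$, $Z_j=X_j$, constant $Q$ and $\rho=R_{\rm sep}h$, using an input law that attains $R_{\rm out}$. The rate $R=\lambda R_{\rm out}+(1-\lambda)R_{\rm sep}$ satisfies (8), and $R\ge R_{\rm sep}\ge\lambda c|\mathcal X_1||\mathcal X_2|$. This proves (9).

It remains to show that $R^*\le R_{\rm sep}$ for a decomposable source. As in the case of independent sources [10], we turn source-channel codes into channel codes. Take codes of limiting rate $R$ with vanishing block error. Since $H(S_j|S_0)=h_j$, (T2) gives hashes $\varphi_j(S_j^K)$ of rate $\max\{h_j-\delta,0\}$ that are nearly uniform given $S_0^K$.

The terminals generate $S_0^K$ from shared randomness. To send a uniform message, terminal $j$ draws $S_j^K$ conditionally on $S_0^K$ and on $\varphi_j(S_j^K)$ being that message. By conditional independence, the resulting sources and messages are $o(1)$-close to true sources and their hashes. Running the code and hashing the reconstructions thus delivers both messages with vanishing error. Fixing the randomness and letting $\delta\to0$ gives $Rh\in\mathcal C$. ∎

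## VI. Examples and Discussion

### A. Examples

**Example 1 (An Unbounded Gain over Both Earlier Schemes).** Let $q\ge2$ and $[q]=\{1,\dots,q\}$. Choose the following independently and uniformly:

- an index $p\in[q]$ and a function $g:[q]\to[q]$;
- vectors $f_1,\dots,f_q,z\in\mathbb F_2^q$;
- a table $\Gamma$ that assigns a $q$-bit tag to each possible value of $(g,z)$.

Put $f=(f_1,\dots,f_q)$, $S_1=(p,f,\Gamma)$ and $S_2=(g,z,\Gamma(g,z))$. A reconstruction of $S_1$ is a tuple $(g',z',t,v)$. Its distortion is $0$ if
$$t=\Gamma(g',z')\quad\text{and}\quad v=\langle f_{g'(p)},z'\rangle,$$
and is $1$ otherwise. Let $d_2\equiv0$. Guessing $v$ gives $D_1=1/2$ with no communication.

The channel inputs are $X_j=(x_j,\xi_j)\in[q]\times\mathbb F_2^q$. The outputs are
$$Y_1=x_2,\qquad Y_2=(x_1,\langle\xi_1,\xi_2\rangle).$$

Consider the following plain $(1,1)$-configuration. Terminal 1 draws a copy of $p$ and releases it. Terminal 2 draws $g(p)$ and releases it. Each terminal draws $x_j$ uniformly, and they transmit with $\xi_1=f_{g(p)}$ and $\xi_2=z$. Finally they release $x_1$ and $x_2$, which the receivers already know. Each balance is $\log q-\log q=0$. So Theorem 1 achieves $D_1=0$ at rate one.

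**Proposition 1.** There is a sequence $\epsilon_q\to0$ such that, in this example and at every rate $R\ge1/\sqrt q$, each of the following has $D_1\ge1/2-\epsilon_q$:

- (i) every SSCC scheme satisfying (6);
- (ii) every chain satisfying (5), with any auxiliary alphabets and with super-symbols of any lengths whose ratio is $R$.

The proof is in Appendix C. Time-sharing these schemes at overall rate one still gives $D_1\ge1/2-o(1)$. Indeed, components of rate below $1/\sqrt q$ can handle at most a fraction $1/\sqrt q$ of the source letters.

**Example 2 (Binary Sources over the BMC).** Let the source be ${\rm DSBS}(p)$ with $0<p<1/2$, and let $Y_1=Y_2=X_1X_2$. By [1] and [5],
$$R_{\rm sep}H_{\rm b}(p)\le0.6463<\log\tfrac{1+\sqrt5}{2}=R_{\rm out}H_{\rm b}(p).$$
Theorem 5 shows that separation is strictly suboptimal however weak the correlation is. The conclusion does not require knowing the capacity of the BMC.

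Now add a noiseless link of $C_0$ bits per use in each direction. For all sufficiently large integers $C_0$, Theorem 4 gives
$$R^*=\frac{C_0+\log\frac{1+\sqrt5}{2}}{H_{\rm b}(p)},\qquad\text{whereas}\qquad R_{\rm sep}\le\frac{C_0+0.6463}{H_{\rm b}(p)}.$$

To prove the last inequality, take reliable length-$n$ codes for the enlarged channel, with messages of $k+nC_0$ bits. Treat $k$ bits of each message as a source of independent fair bits, and draw the other $nC_0$ bits. Replace each link symbol by a deterministic draw and a release, which adds at most $nC_0$ to each balance in total. Release the drawn message bits at the end, which adds $o(n)$ by Fano's inequality.

This is a configuration for the BMC alone, with $\Delta_j\le o(n)$ and vanishing distortions. Theorem 1, (2) and the decomposable case of Theorem 5 give $\limsup k/n\le0.6463$.

### B. Scope of the Results

We have not evaluated $c$ or $\delta_0$. They depend on the constants in (F2) and (F3), so the gain in (9) may be small and the rate threshold in Theorem 4 may be large. Theorems 1 and 3 and Example 1 do not use secure computation and hold without any restriction to small distortions.

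## VII. Conclusions

On a non-degenerate DM-TWC, interactive source coding and adaptive hybrid coding fit into one scheme governed by two entropy balances. The scheme strictly improves the inner bound of [2] and determines when separation is optimal for almost lossless transmission. It remains open whether Theorem 2 extends to coarse source descriptions, and how far the rate threshold in Theorem 4 can be lowered.

## Appendix

### A. Proof of Theorem 1

**Claim 1 (Unrolling).** Let $u=\max_j\log|\mathcal U_j|$. For each $B>\tau$, a $(k,n)$-configuration yields a plain $(Bk,Bn)$-configuration with balances at most $B\Delta_j+u$ and distortions at most $D_j+(\tau/B)\max d_j$.

*Proof.* Terminal 1 draws $(\tilde W_1,\tilde U_1,\tilde W_2,\tilde U_2)$ independently of the sources and releases it. This contributes zero to its balance. The terminals run $B$ periods, omitting the releases of $\tilde U_j$ in the first one. They then release the last $U_1$ and $U_2$, which adds at most $u$ to each balance.

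The views now contain the whole history. This leaves the entropy of each draw unchanged and cannot increase that of a release. The sources of the last $\tau$ periods are reconstructed arbitrarily. ∎

By Claim 1, (2) and the limit $B\to\infty$, it suffices to treat plain configurations. Fix one, with $L$ steps. Let $b_j$ and $a_j$ be the first and second sums in (3), so that $\Delta_j=b_j-a_j$.

An *extended code* is a randomized code that handles $K\ge0$ source pairs in $N$ channel uses and also carries a payload of $\ell_j$ bits from terminal $j$. Call $(\kappa,\nu,s_1,s_2)\in\mathbb R_{\ge0}^4$ *feasible* if, for each $\delta>0$ and all large $m$, some extended code has
$$|K-m\kappa|\le m\delta,\qquad N\le m(\nu+\delta),\qquad\ell_j\ge m(s_j-\delta),$$
and satisfies the following for every value of the payloads:

- both payloads are delivered with probability at least $1-\delta$;
- the expected sum of the letter distortions of source $j$ is at most $m(\kappa D_j+\delta)$.

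By rescaling and concatenation, the feasible tuples form a closed convex cone. Lowering $s_j$ preserves feasibility. The tuple $(0,1,\rho_1,\rho_2)$ is feasible for $\rho\in\mathcal C$, since adding a shared uniform string makes any payload uniform. In particular, $(0,\nu_0,1,1)$ is feasible.

**Claim 2 (Bootstrapping).** If $(\kappa,\nu,b_1,b_2)$ is feasible, then so is $(\kappa+k,\nu+n,a_1,a_2)$.

*Proof.* Fix $\eta>0$ and $0<\delta<\eta/2$.

*One batch with noiseless links.* A batch runs $m$ copies of the configuration as follows.

- For a draw of $U$, take a hash $\varphi$ from (T2) of rate $\max\{H(U|A_U)-\delta,0\}$. The terminal adds a fresh shared uniform string to the next piece of its payload. It draws $U^m$ from the product law given $A_U^m$, conditioned on $\varphi(U^m)$ being this sum. If that event has probability zero, it draws arbitrarily.
- For a transmission, the terminals apply their input functions letter by letter.
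- For a release of $U$, the owner sends a Slepian–Wolf message of rate $H(U|A'_U)+\eta/(2L)$. The other terminal decodes $U^m$, computes $\varphi(U^m)$ and subtracts the shared string.

By induction on the steps, the joint law of the views is $o(1)$-close to that of $m$ independent copies. For a draw, the padded payload is uniform and independent of the batch's past. In the i.i.d. model, $\varphi(U^m)$ has this property up to $o(1)$, by (T2) and because $U$ depends on the past only through $A_U$. Given the hash value and the past, $U^m$ has the same law in both models. A transmission does not increase the distance, and a release adds $o(1)$ by (T1).

Every drawn variable is released. So the batch delivers at least $m(a_j-L\delta)-L$ payload bits from terminal $j$ with vanishing error. Its distortions are at most $D_j+o(1)$. Both statements hold uniformly in the payloads.

*Removing the links.* Run $T$ batches, with batch $t$ performing its step $i$ in slot $t+i-1$. There are fewer than $T+L$ slots. In each slot, each step is performed by at most one batch. The Slepian–Wolf messages of terminal $j$ in one slot therefore total at most $m(b_j+\eta/2)+L$ bits.

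The tuple $(\kappa,\nu+\eta\nu_0,b_1+\eta,b_2+\eta)$ is feasible, so for large $m$ one of its extended codes can carry these messages. Run that code at the end of every slot, on fresh source letters and with fresh randomness.

The sources and the channel are memoryless, so the guarantees of this code hold conditionally on the past. Hence all messages arrive correctly except with probability at most $(T+L)\delta$. Until the first failure, the batches behave exactly as they would with noiseless links. As the distortion measures are bounded and $\delta$ is arbitrary, the tuple
$$(T+L-1)(\kappa,\nu+\eta\nu_0,0,0)+T(k,n,a_1,a_2)$$
is feasible. Divide by $T$, and let $T\to\infty$ and $\eta\to0$. ∎

By hypothesis, $b_j\le a_j+\theta\rho_j$. Add $(0,\theta,\theta\rho_1,\theta\rho_2)$ to the conclusion of Claim 2. We find that feasibility of $(\kappa,\nu,b_1,b_2)$ implies that of $(\kappa+k,\nu+n+\theta,b_1,b_2)$.

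Start from the feasible tuple $(0,\nu_0\max_jb_j,b_1,b_2)$ and apply this implication $J$ times. Dividing by $J$ and letting $J\to\infty$ shows that $(k,n+\theta,0,0)$ is feasible. This proves Theorem 1. ∎

The last claim was used in Corollary 1.

**Claim 3.** If $P_{Y_2|X_1,X_2}$ does not depend on $X_1$, then every configuration has $\Delta_1\ge0$. The same holds with the terminals exchanged.

*Proof.* By Claim 1 we may assume that the configuration is plain. Jensen's inequality gives
$$-\Delta_1\le\log\mathbb E\prod_{U\text{ drawn by }1}\frac{P(U|A'_U)}{P(U|A_U)}.$$
Define conditional laws arbitrarily on null events. The expectation is at most the sum, over all histories, of
$$P(s_1^k,s_2^k)\prod_{i=1}^nP(y_{1,i},y_{2,i}|x_{1,i},x_{2,i})\prod_{U\text{ drawn by }2}P(u|a_U)\prod_{U\text{ drawn by }1}P(u|a'_U).$$
In this expression, $y_{1,i}$ affects only its own channel factor and the later inputs of terminal 1. Summing over $y_{1,n},\dots,y_{1,1}$ in that order turns the channel factors into $\prod_iP(y_{2,i}|x_{2,i})$. What remains is the source law times one conditional law for each successive entry of terminal 2's view. It sums to one. ∎

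### B. Proof of Lemma 1

*Step 1: Oblivious transfer from the source.* This step adapts the constructions of [25], [26]. There are letters $x\ne x'$ of $S_1$ and $y\ne y'$ of $S_2$ with
$$P(x,y)P(x',y)P(x,y')>0,\qquad P(x,y)P(x',y')\ne P(x,y')P(x',y).$$
Otherwise every path of length three in the bipartite support graph would close into a cycle with zero determinant. Each component would then be complete and of rank one, and the source would be decomposable.

Split a long source block into groups of two letters. Terminal 1 announces the groups in which it holds $(x,x')$ or $(x',x)$. The order in each such group is a fair bit $G$. Call the group *blind* if terminal 2 holds $(y,y)$, and *useful* if it holds $(y,y')$ or $(y',y)$. Both types have positive probability, and the type is independent of $G$. A blind group reveals nothing about $G$. A useful group reveals $G$ through a binary symmetric channel whose crossover probability is not $1/2$.

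Terminal 2 draws a fair bit $e$. It chooses uniformly a list $\mathcal L_e$ of $r$ useful groups and a list $\mathcal L_{1-e}$ of $r$ blind groups, and announces $(\mathcal L_0,\mathcal L_1)$. Enough groups exist with probability tending to one as the block grows. Terminal 1 draws fair bits $b_0,b_1$ and announces $b_i\oplus G$ for each group in $\mathcal L_i$.

The types are i.i.d. given terminal 1's source, so the lists reveal nothing about $e$. The bit $b_{1-e}$ is perfectly masked. A majority vote recovers $b_e$ with error tending to zero as $r\to\infty$. Thus a random OT can be sampled with arbitrarily small error.

*Step 2: Passing to the descriptions.* Let $\eta>0$ be a small dyadic number. By Step 1 and (F1), a discussion on some number $k_0$ of source pairs samples ${\rm DSBS}(1/4-\eta)$ $(\eta/4)$-securely. Appending $T_j^{k_0}$ to the view does not affect this, since it is generated locally from $S_j^{k_0}$.

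Put $\delta_0=\eta/(8k_0)$, and run the same discussion on $\sigma_j(T_j)$ in place of $S_j$. The two runs agree except with probability $\eta/4$. The new run is therefore $(\eta/2)$-secure for views that include $S_j^{k_0}$. Its outputs differ with a probability $\pi\in[1/4-3\eta/2,\,1/4-\eta/2]$.

Both terminals add an announced fair bit to their outputs. Terminal 2 then flips its bit with probability $(1/4-\pi)/(1-2\pi)\le3\eta$. The resulting bits $(A_1,A_2)$ have exactly the law ${\rm DSBS}(1/4)$. The pair $(A_1\oplus A_2,V_j)$ is $4\eta$-close to an independent pair. By (T4), we can fix $\eta$, depending only on the constant $\beta$ of (F3), so that
$$I(A_{j'};V_j|A_j)=I(A_1\oplus A_2;V_j)<\beta,\qquad j=1,2.$$
Then $k_0$ and $\delta_0$ depend only on the source.

*Step 3: Removing the leakage.* Repeat Step 2 independently $m$ times. By (T3), up to an error $o(1)$, the view $V_j^m$ is a function of $A_j^m$, independent randomness $\Omega$, and at most $\beta m$ bits computed from $(A_1^m,A_2^m,\Omega)$.

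Run the discussion of (F3) on $(A_1^m,A_2^m)$, and apply its guarantee for each value of $\Omega$. It samples $\lfloor\beta m\rfloor$ copies of ${\rm DSBS}(1/4)$ $o(1)$-securely for the full views. By (F2), random OTs can therefore be sampled $o(1)$-securely at a constant cost in source pairs per OT. That constant depends only on the source.

*Step 4: A circuit of linear size.* By (F1), it remains to find circuits with $O(sn)$ gates whose outputs are $o(1)$-close to $n$ independent copies of a given law on $s=|\mathcal Z_1||\mathcal Z_2|$ points. The implied constant must be universal. Rounding each probability would need a growing number of gates per sample, so we use a recursion based on unbiased polynomial estimators, as in Bernoulli factories [27].

We show that four independent coins of any bias $p$ can be produced exactly from three independent coins of suitable biases, with a bounded number of gates and fair bits. By negation, assume $p\le1/2$. Put $p_0=\lfloor16p\rfloor/16$ and $w=(p-p_0)/(1-p_0)\le1/8$. A $p$-coin is the OR of a $p_0$-coin, made from four fair bits, and an independent $w$-coin. So it suffices to produce four $w$-coins.

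Let $\epsilon=1/8$. Take independent coins $\alpha,\alpha'$ of bias $8w$ and $\gamma$ of bias $(8w)^2$. Given their values, assign to each word of $\{0,1\}^4$ of weight $i\ge1$ the probability $\pi_i$, where
$$\begin{aligned}\pi_1&=\epsilon\alpha(1-3\epsilon\alpha'+3\epsilon^2\gamma-\epsilon^3\alpha'\gamma),&\pi_2&=\epsilon^2\gamma(1-\epsilon\alpha)(1-\epsilon\alpha'),\\ \pi_3&=\epsilon^3\gamma\alpha(1-\epsilon\alpha'),&\pi_4&=\epsilon^4\gamma\alpha\alpha'.\end{aligned}$$
These numbers are nonnegative multiples of $2^{-12}$. Their total over all nonzero words is at most $4\epsilon(1+3\epsilon^2)+6\epsilon^2+4\epsilon^3+\epsilon^4<1$. Give the remainder to the zero word. Twelve fair bits suffice to sample this law. Since $\mathbb E\pi_i=w^i(1-w)^{4-i}$, the result is four independent $w$-coins.

Hence $4^t$ i.i.d. coins can be made from three independent batches of $4^{t-1}$ i.i.d. coins. Recursing uses at most $\sum_{i<t}3^i4^{t-1-i}\le4^t$ copies of the construction and leaves $3^t$ single coins. Approximate each of these within $4^{-t}$, using $O(t)$ gates. The circuit has $O(4^t)$ gates and error at most $(3/4)^t$, uniformly in $p$.

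Finally, a law $P$ on $s$ points is sampled from independent coins of biases $P(i)/\sum_{l\ge i}P(l)$, with $0/0=1$, by taking the first coin that equals one. Writing $Z_1$ and $Z_2$ as indicator vectors takes $O(s)$ further gates per sample. Taking $n=4^t$ completes the proof. ∎

### C. Proof of Proposition 1

The argument combines pointer chasing [28] with the inner-product bound of Chor and Goldreich [29]. Put $\ell=\sqrt q\log(2q)=o(q)$. At rates $R\ge1/\sqrt q$, each terminal receives at most $\ell$ output bits per source letter. All asymptotic terms below refer to $q\to\infty$ and are uniform over the schemes.

**Claim 4.** Any reconstruction satisfies
$$\Pr\{d_1=0\}\le\Pr\{v=\langle f_{g(p)},z\rangle\}+\frac{I(S_1;\hat S_1|S_2)+1}{q}.$$

*Proof.* Consider the event that $(g',z')\ne(g,z)$ and $t=\Gamma(g',z')$. Its probability would be at most $2^{-q}$ if $S_1$ and $\hat S_1$ were independent given $S_2$. Data processing for relative entropy bounds its true probability by the last term. ∎

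**Claim 5.** Let $F,z\in\mathbb F_2^q$ be independent given $\Lambda$, with $H(F|\Lambda)$ and $H(z|\Lambda)$ at least $q-o(q)$. If $v$ is independent of $F$ given $(\Lambda,z)$, then $\Pr\{v=\langle F,z\rangle\}\le1/2+o(1)$.

*Proof.* Given $\Lambda$, call a value *heavy* if its probability exceeds $2^{-3q/4}$. There are at most $2^{3q/4}$ heavy values, so $H(F|\Lambda)\le1+q-(q/4)\Pr\{F\text{ is heavy}\}$. Hence $F$ is heavy with probability $o(1)$, and so is $z$.

After the heavy values are deleted, each conditional probability vector has Euclidean norm at most $2^{-3q/8}$. The matrix with entries $(-1)^{\langle F,z\rangle}$ has operator norm $2^{q/2}$. The remaining values thus contribute at most $2^{-q/4}$ to $|\mathbb E(-1)^{v+\langle F,z\rangle}|$. ∎

*Proof of (i).* Condition (6) gives $I(S_j;\Pi|S_{j'})\le\ell$. Put $\Lambda=(\Gamma,p,g,\Pi)$. The law of $\Pi$ given the sources is a function of $(S_1,\Pi)$ times a function of $(S_2,\Pi)$. So $f$ and $z$ are independent given $\Lambda$. Moreover,
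$$I(f;\Pi|\Gamma,p,g)\le I(S_1;\Pi|S_2)\le\ell,\qquad I(z;\Pi|\Gamma,p,g)\le I(S_2;\Pi|S_1)\le\ell.$$
Claim 5 applies with $F=f_{g(p)}$. Since $I(S_1;\hat S_1|S_2)\le\ell$, Claim 4 gives $D_1\ge1/2-o(1)$.

*Proof of (ii).* Let a source super-symbol have $m$ letters, so that a channel super-symbol has at most $m\sqrt q$ letters. Run the stationary chain at times 1 and 2. Write $\mathbf S_j$ and $U_j$ for the variables of time 1, which are decoded at time 2. Bold letters denote blocks of $m$ letters.

Let $\Xi$ collect the initial state and the source and auxiliary variables of time 2. It is independent of $(\mathbf S_1,\mathbf S_2,U_1,U_2)$. The tuple $O_2$ at time 2 is a function of $(\Xi,\mathbf S_2,U_2,Y_2^{(1)},Y_2^{(2)})$. So (5) gives $I(\mathbf S_1;U_1)\le I(\mathbf S_2;U_1)+2m\ell$. Consequently,
$$I(\mathbf S_1;U_1|\mathbf S_2)\le2m\ell,\qquad\sum_{i=1}^mI(S_{1,i};\hat S_{1,i}|S_{2,i})\le I(\mathbf S_1;\hat{\mathbf S}_1|\mathbf S_2)\le4m\ell.\tag{10}$$

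Define
$$G=(\Xi,\boldsymbol\Gamma,\mathbf p,Y_1^{(1)}),\qquad E=(U_1,X_1^{(1)},X_1^{(2)}),\qquad\Lambda=(G,E,\mathbf g).$$
Given $(\Xi,\boldsymbol\Gamma,\mathbf p)$, the tuples $(\mathbf f,U_1)$ and $(\mathbf g,\mathbf z,U_2)$ are independent, and $Y_1^{(1)}$ is a function of the second. They therefore stay independent given $G$. Given $G$, the variable $E$ is a function of the first tuple. Hence $\mathbf f$ is independent of $(\mathbf z,U_2)$ given $\Lambda$. Since the channel is deterministic, $\hat{\mathbf S}_1$ is a function of $(\Lambda,\mathbf z,U_2)$.

We now check the entropy conditions of Claim 5. First,
$$\sum_iH(z_i|\Lambda)\ge H(\mathbf z|G,\mathbf g)\ge m(q-\ell).\tag{11}$$

Next, let $e_{i,a}\in[0,q]$ be $q$ minus the entropy of $f_{i,a}$ given the realized value of $(G,E)$. Here $f_{i,a}$ is the $a$th vector in letter $i$. The block $\mathbf f$ is independent of $G$. Also, $(\mathbf f,U_1)$ is independent of $(\Xi,\mathbf S_2,U_2)$ given $(\boldsymbol\Gamma,\mathbf p)$, so
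$$I(\mathbf f;U_1|G)=I(\mathbf f;U_1|\boldsymbol\Gamma,\mathbf p,\mathbf S_2)\le I(\mathbf S_1;U_1|\mathbf S_2)\le2m\ell.$$
It follows that
$$\frac1{mq}\sum_{i,a}\mathbb E\,e_{i,a}\le\frac{I(\mathbf f;E|G)}{mq}\le\frac{2\ell+2\sqrt q\,(q+\log q)}{q}=O(\sqrt q).$$

Put $J_i=g_i(p_i)$. We have $\sum_{i,a}I(g_i(a);\Xi,\boldsymbol\Gamma,Y_1^{(1)})\le m\ell$. The block $\mathbf p$ is uniform and independent of $(\mathbf g,\Xi,\boldsymbol\Gamma,Y_1^{(1)})$. Therefore
$$\frac1m\sum_i\big(\log q-H(J_i|G)\big)\le\frac{\ell}{q}.$$
Conditioning further on $E$ does not change the law of $J_i$. By Pinsker's inequality, that law is on average $\sqrt{\ell/q}$-close to uniform. Thus
$$\frac1m\sum_i\big(q-H(f_{i,J_i}|\Lambda)\big)=\frac1m\sum_i\mathbb E\,e_{i,J_i}\le O(\sqrt q)+q\sqrt{\ell/q}=o(q).\tag{12}$$

Choose $i$ uniformly and append it to $\Lambda$. By (11), (12) and Claim 5, the bit $v_i$ equals $\langle f_{i,J_i},z_i\rangle$ with probability at most $1/2+o(1)$. Claim 4 and (10) then give $D_1\ge1/2-o(1)$. ∎
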